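# Exact Cramér-Rao-Induced Bounds for Independent Component Extraction: Arbitrary Sources and the Information in Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the smallest asymptotic Interference-to-Signal Ratio (ISR) with which one complex-valued source can be blindly extracted from a determined or piecewise determined mixture. The bounds of Kautský, Koldovský, Tichavský and Zarzoso for these models assume a circular background, Gaussian in the piecewise case, and are evaluated at a point where nothing moves. We remove these restrictions. First, we give closed-form bounds for non-circular and non-Gaussian signals, with necessary and sufficient conditions for their finiteness. The bounds hold for all estimators in the local minimax sense and are attained without knowledge of the densities. Second, we show that motion adds information whenever a signal keeps its distribution over several blocks. The earlier bound for a moving source can then be beaten by an arbitrarily large factor. If the background is stationary and the mixing vectors do not lie on a real line, the bound is finite uniformly over all source distributions, Gaussian ones included. For small motion, we find the order of its worst case.

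## 1 Introduction

### 1.1 Problem Statement

Blind Source Extraction recovers a source of interest (SOI) $s$ from $d$ observed signals

$$x=Av=as+Qz,\qquad v=[s;z].\tag{1}$$

Here $A=[a,\,Q]$ is non-singular, and the background $z\in\mathbb C^n$, $n=d-1$, is independent of $s$. The first row $w^H$ of $A^{-1}$ defines the separating vector. This is the setting of Independent Component Extraction (ICE) [2].

In a piecewise determined mixture [3], the $N$ samples form $M$ blocks of length $N_b$, and

$$x^m=A^mv^m,\qquad m=1,\dots,M.\tag{2}$$

The Constant Mixing Vector (CMV) model keeps $a$ fixed over the blocks. The Constant Separating Vector (CSV) model keeps $w$ fixed and lets the SOI move.

Kautský et al. [1] derived Cramér-Rao-induced bounds (CRIBs) on the ISR for these models. For CSV with an i.i.d. SOI and a circular Gaussian background, their bound is

$$\mathrm E[\mathtt{ISR}]\ge\frac1N\,\frac{d-1}{\bar\kappa-1},\tag{3}$$

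where $\bar\kappa\ge1$ is the normalized Fisher information of the SOI. It equals one for a circular Gaussian SOI.

That analysis leaves out non-circular backgrounds and, for CMV and CSV, non-Gaussian ones. It also evaluates the Fisher Information Matrix (FIM) only where all mixing and separating vectors equal the first unit vector. One change of sensor coordinates cannot bring $M$ different mixing vectors to that point. Elsewhere, an error in $w$ alters the gain of the SOI and the shape of the background by different amounts in different blocks. These differences are observable if two blocks are known to share a distribution.

This paper has three main results.

- Theorem 1 gives the exact asymptotic optimum at every parameter value, for all regular source distributions and for any pattern of shared distributions. Closed forms for ICE, CMV and CSV follow. Without shared distributions, they extend the formulas of [1] to general signals.
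- Theorem 2 says exactly when the optimum is finite.
- Theorem 3 bounds the optimum for a moving SOI and a stationary background in terms of the trajectory alone, uniformly over all distributions.

### 1.2 State-of-the-Art

#### 1.2.1 Independence-based methods

Identifiability of complex Independent Component Analysis (ICA) was characterized in [7]. Semiparametric efficiency in static ICA was studied in [8], [9]. For CSV, the FastDIVA algorithm [4] is asymptotically efficient under its statistical model, which has a circular Gaussian background. It normalizes each block separately, so it does not use the information found here.

#### 1.2.2 Methods that use stationarity or motion

The use of an invariant signal for identification is an old idea. Covariance differencing cancels an invariant noise field [10]. Stationary subspace analysis seeks a projection whose distribution is constant over epochs [11], and the number of epochs it needs is studied in [12]. Contrastive ICA uses a background common to two datasets [13]. Time-varying mixing is treated by second-order statistics in [14]. Our concern is the best accuracy achievable when such information is combined with independence.

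#### 1.2.3 Performance bounds

The CRIB for ICA with non-circular, mutually independent sources is due to [15]. The closest work to ours is [1], which was extended to non-stationary and vector sources in [6]. In [5], the trajectory is restricted to a segment, which can make a non-stationary Gaussian SOI identifiable. That bound again uses a circular Gaussian background and is evaluated at the motionless point. We are not aware of an earlier CMV or CSV bound that depends on the trajectory or covers general backgrounds.

We use relative perturbations as in [16], and the projection of scores that goes back to Stein [17]. The limit theorems come from [18]. Our estimator combines the one-step construction [19] with a characteristic-function criterion [20] and score matching [21].

Section 2 treats determined mixing and Section 3 piecewise determined mixing. Section 4 discusses the consequences, Section 5 gives a numerical example, and Section 6 concludes. The longer proofs are in the appendices.

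### 1.3 Nomenclature

The superscripts $T$, $H$ and $*$ denote transpose, conjugate transpose and conjugate, and $[\cdot\,;\cdot]$ denotes stacking. We write $\underline\eta=[\eta;\eta^*]$ and $\underline C=\mathrm{diag}(C,C^*)$. Every real quadratic form in $\eta$ can be written as $\underline\eta^HD\underline\eta$, where $D$ is Hermitian and has the block pattern $[D_1,D_2;D_2^*,D_1^*]$.

The average over $m$ is $\langle\cdot\rangle$, and $a\cdot b=\mathrm{Re}(a^Hb)$. A random vector $u$ is *circular* if $e^{it}u$ has the distribution of $u$ for all real $t$.

## 2 Determined Mixing

### 2.1 Algebraic Model

Let

$$L(g)=\begin{pmatrix}1&0\\g&I\end{pmatrix},\qquad U(h)=\begin{pmatrix}1&-h^H\\0&I\end{pmatrix}.$$

Up to the sign of $z$, the ICE parametrization with $a=[1;g]$ is $A=L(g)U(h)$. We describe a first-order change $\dot A$ of the mixing matrix by

$$\Delta=A^{-1}\dot A=\begin{pmatrix}\varepsilon&\eta^H\\ \zeta&\Xi\end{pmatrix}.\tag{4}$$

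Thus $\eta$ leaks the background into the SOI, and $\zeta$ leaks the SOI into the background. The entry $\varepsilon$ rescales $s$, and $\Xi$ transforms $z$.

### 2.2 Statistical Model

Call a random vector $u$ with density $p$ *regular* if it has zero mean and finite second moments, $\sqrt p$ is weakly differentiable, and the score function $\psi_u=-\partial\log p/\partial u^*$ satisfies

$$\mathrm E\big[(1+\|u\|^2)\|\psi_u\|^2\big]<\infty .$$

We assume only that $s$ and $z$ are independent and regular. Then $v$ is regular too. Put

$$\sigma^2=\mathrm E|s|^2,\quad\kappa=\mathrm E|\psi_s|^2,\quad\bar\kappa=\kappa\sigma^2,\quad C=\mathrm E[zz^H],\quad K=\mathrm E[\psi_z\psi_z^H].$$

For an affine vector field $V(u)=Xu+c$, let $u_t$ be its flow started at $u$, and define

$$\ell_u[V]=2\,\mathrm{Re}\big(\psi_u^HV(u)-\mathrm{tr}\,X\big).$$

When $c=0$, we write $\ell_u[X]$ and put $\iota_u(X)=\mathrm E\,\ell_u[X]^2$. The following standard facts are proved in Appendix A.

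**Lemma 1.** *Let $u$ be regular.*

*(a) The density of $(I+X)u+c$ is differentiable in quadratic mean at $(X,c)=0$, with score $\ell_u[V]$.*

*(b) If $f$ is measurable with at most linear growth, then $\mathrm E\big[f(u)\ell_u[V]\big]=\frac{d}{dt}\mathrm Ef(u_t)\big|_{t=0}$.*

*(c) $\ell_u[V]=0$ almost surely if and only if $u_t$ has the distribution of $u$ for all $t$.*

In particular, (b) gives $\mathrm E\ell_u[V]=0$ and

$$\mathrm E\psi_u=0,\qquad \mathrm E[u\psi_u^H]=I,\qquad \mathrm E[u\psi_u^T]=0.\tag{5}$$

### 2.3 Indeterminacies and Interference-to-Signal Ratio

The scale of $s$ and the basis of $z$ are unknown, so $\varepsilon$ and $\Xi$ can be absorbed in the source distributions. The ISR is not affected by this. With $\widehat w^HA=[q_1,\,q_2^H]$, it is

$$\mathtt{ISR}=\frac{q_2^HCq_2}{|q_1|^2\sigma^2}.$$

To first order, an estimation error (4) gives $\mathtt{ISR}=\eta^HC\eta/\sigma^2$.

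### 2.4 Fisher Information Matrix

By Lemma 1, the score of (1) in the direction (4) is

$$\ell_v[\Delta]=\ell^\times+\ell_s[\varepsilon]+\ell_z[\Xi],\qquad \ell^\times=2\,\mathrm{Re}\big(\psi_s^*\eta^Hz+\psi_z^H\zeta s\big).\tag{6}$$

Independence and (5) give $\mathrm E[\ell^\times|s]=\mathrm E[\ell^\times|z]=0$. The three terms of (6) are therefore orthogonal. Using (5) again,

$$\mathcal Q(\eta,\zeta):=\mathrm E(\ell^\times)^2=\underline\eta^HF\underline\eta+2\,\underline\eta^H\underline\zeta+\underline\zeta^HG\underline\zeta,\tag{7}$$

where

$$F=\begin{pmatrix}\kappa C&P_F\\P_F^*&\kappa C^*\end{pmatrix},\qquad G=\begin{pmatrix}\sigma^2K&P_G\\P_G^*&\sigma^2K^*\end{pmatrix},$$

$$P_F=\mathrm E[(\psi_s^*)^2]\,\mathrm E[zz^T],\qquad P_G=\mathrm E[(s^*)^2]\,\mathrm E[\psi_z\psi_z^T].$$

Both $F$ and $G$ are positive definite. Indeed, for $\eta\neq0$, the variable $\eta^Hz$ has a density, so $\psi_s\cdot(\eta^Hz)=0$ would force $\psi_s=0$. Likewise, $(\zeta^H\psi_z)\cdot s=0$ forces $\zeta^H\psi_z=0$, and then $\zeta=0$ by (5).

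### 2.5 Cramér-Rao-induced Bound for Arbitrary Sources

Minimizing (7) over $\zeta$ leaves $\underline\eta^HS\underline\eta$ with $S=F-G^{-1}$. The CRIB is thus $\mathcal B_{\rm ICE}/N$, where

$$\mathcal B_{\rm ICE}=\frac1{2\sigma^2}\,\mathrm{tr}\big(\underline C\,S^{-1}\big).\tag{8}$$

Theorem 1 below, with $M=1$, shows that this is the exact asymptotic optimum.

If $s$ or $z$ is circular, then $P_F=P_G=0$. In that case (8) becomes $\sum_j\omega_j/(\bar\kappa\omega_j-1)$, where $\omega_j$ are the eigenvalues of $CK$. This is the formula of [1].

### 2.6 Gaussian Twins

Call $\eta\ne0$ a *twin direction* if $s$ is Gaussian and the variable $u=\eta^Hz$ has two properties. It is distributed as a positive multiple of $s$, and it is independent of the residual $z'=z-C\eta\,u/(\eta^HC\eta)$.

**Lemma 2.** *For $(\eta,\zeta)\neq0$, we have $\mathcal Q(\eta,\zeta)=0$ if and only if $\eta$ is a twin direction and $\zeta=-C\eta/\sigma^2$.*

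*Proof.* By Lemma 1(c), $\mathcal Q=0$ means that $e^{t\Delta}$, with $\varepsilon=0$ and $\Xi=0$, preserves the distribution of $v$. Preservation of the covariance forces $\zeta=-C\eta/\sigma^2$. With this $\zeta$, the flow fixes $z'$ and rotates the pair $(s/\sigma,\ u/\sqrt{\eta^HC\eta})$ through a real angle.

A quarter turn shows that the two members of the pair are identically distributed and that $u$ is independent of $(s,z')$. A turn by $\pi/4$ shows that $(s_1+s_2)/\sqrt2$ is distributed as $s$, for independent copies $s_1,s_2$. Iterating and applying the central limit theorem shows that $s$ is Gaussian. Conversely, for a twin direction these rotations preserve the distribution. ∎

Hence $S$ is singular exactly when a twin direction exists. This is the counterpart, for a dependent background, of the condition in [7].

## 3 Piecewise Determined Mixing

Let the matrices in (2) be continuously differentiable functions $A^m(\theta)$ of a parameter $\theta$ in an open set $\Theta\subset\mathbb R^r$. The blocks are independent, and the samples are i.i.d. within each block. We keep $M$ fixed and let $N_b\to\infty$. An index $m$ on a quantity from Section 2 refers to the $m$th block.

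A direction $\delta\in\mathbb R^r$ determines, through (4), quantities $\varepsilon^m,\eta^m,\zeta^m,\Xi^m$ that are linear in $\delta$. We assume that the parametrization is not redundant: all $\eta^m$ and $\zeta^m$ vanish only for $\delta=0$.

Prior knowledge is described by two partitions $\mathcal S$ and $\mathcal Z$ of the blocks. The SOI has one unknown distribution on each class of $\mathcal S$, and the background has one on each class of $\mathcal Z$. A partition into singletons assumes nothing. A partition with a single class says that the signal is *stationary*. A subscript $\mathcal S$ or $\mathcal Z$ denotes the deviation from the class average. For example, $\varepsilon^m_{\mathcal S}$ is $\varepsilon^m$ minus its average over the $\mathcal S$-class of $m$.

Each output block is rescaled to unit gain, so that

$$\mathtt{ISR}=\frac{\big\langle |q_1^m|^{-2}(q_2^m)^HC_mq_2^m\big\rangle}{\langle\sigma_m^2\rangle}.$$

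This is infinite if some $q_1^m=0$. It agrees to first order with the ISR of [1].

### 3.1 The General Bound

Stack one sample from each block. The data then consist of $N_b$ i.i.d. observations. The class averages of $\varepsilon^m$ and $\Xi^m$ can be absorbed in the source distributions, and removing them from (6) leaves

$$\delta^T\tilde\ell_\theta=\sum_m\Big(\ell^\times_m+\ell_{s^m}[\varepsilon^m_{\mathcal S}]+\ell_{z^m}[\Xi^m_{\mathcal Z}]\Big).\tag{9}$$

Any change of the source distributions has a score of the form $\sum_m\big(f_m(s^m)+f'_m(z^m)\big)$. Here $f_m$ depends only on the $\mathcal S$-class of $m$, and $f'_m$ only on its $\mathcal Z$-class. Every such sum is orthogonal to (9), because the deviations add up to zero in each class.

Hence (9) is the efficient score. Its covariance is $MJ$, where

$$\delta^TJ\delta=\Big\langle\mathcal Q_m(\eta^m,\zeta^m)+\iota_{s^m}(\varepsilon^m_{\mathcal S})+\iota_{z^m}(\Xi^m_{\mathcal Z})\Big\rangle.\tag{10}$$

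The last two terms have no counterpart in [1]. Define the symmetric matrix $H$ and the bound $\mathcal B$ by

$$\delta^TH\delta=\frac{\langle(\eta^m)^HC_m\eta^m\rangle}{\langle\sigma_m^2\rangle},\qquad \mathcal B=\mathrm{tr}(HJ^{-1}),\tag{11}$$

with $\mathcal B=\infty$ if $J$ is singular.

To cover biased estimators, we measure the risk on shrinking neighbourhoods. Let $\mathcal N_N(c)$ be the set of data distributions obtained by replacing $\theta$, $s^m$, $z^m$ with $\theta'$, $(1+e^m)s^m$, $(I+X^m)z^m$. Here $e^m$ and $X^m$ are constant on the respective classes, and $\|\theta'-\theta\|$, $|e^m|$, $\|X^m\|$ are at most $c/\sqrt N$.

Any of several independent components could serve as the SOI, so an estimator needs a search region. Call a compact set $\mathcal K\subset\Theta$ *admissible* if $\theta$ is an interior point of it, and is its only point at which the de-mixed signals satisfy the assumed independence and equalities of distributions.

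**Theorem 1.** *Let all $s^m$ and $z^m$ be regular.*

*(a) Every sequence of estimators $\widehat w^1,\dots,\widehat w^M$ satisfies*

$$\lim_{c\to\infty}\ \liminf_{N\to\infty}\ \sup_{\mathcal N_N(c)}\mathrm E\big[\min(N\cdot\mathtt{ISR},\,c)\big]\ \ge\ \mathcal B.\tag{12}$$

*(b) If $\mathcal B<\infty$, every sufficiently small closed ball around $\theta$ is admissible. Given any admissible set, an estimator that does not use the densities attains equality in (12), also with $\limsup$ in place of $\liminf$. It satisfies $\sqrt N(\widehat\theta-\theta)\to\mathcal N(0,J^{-1})$ in distribution.*

The proof is in Appendices B and C.

Part (a) holds even if the densities are known up to a linear map in each class. So knowing that the background consists of independent components gives no further gain. This extends the equality of the ICE and ICA bounds in [1] to all regular sources.

### 3.2 Block-wise ICE

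Suppose that each block has its own parameters and that both partitions consist of singletons. Then (10) decouples, and

$$\mathcal B_{\rm BICE}=\frac{M\,\big\langle\mathrm{tr}(\underline C_mS_m^{-1})\big\rangle}{2\langle\sigma_m^2\rangle}.$$

### 3.3 Constant Mixing Vector

Here $A^m=L(g)U(h^m)$. Differentiation gives

$$\zeta^m=\zeta=\dot g,\qquad\varepsilon^m=(h^m)^H\zeta,\qquad\Xi^m=-\zeta(h^m)^H,$$

and $\eta^1,\dots,\eta^M$ are free. Define

$$\underline\zeta^HD_{\rm CMV}\underline\zeta=\Big\langle\iota_{s^m}\big((h^m_{\mathcal S})^H\zeta\big)+\iota_{z^m}\big(\zeta(h^m_{\mathcal Z})^H\big)\Big\rangle,\qquad Z=\langle G_m-F_m^{-1}\rangle+D_{\rm CMV}.$$

Completing the square turns (10) into

$$\big\langle(\underline\eta^m+F_m^{-1}\underline\zeta)^HF_m(\underline\eta^m+F_m^{-1}\underline\zeta)\big\rangle+\underline\zeta^HZ\underline\zeta .$$

Under $\mathcal N(0,J^{-1})$, the covariance of $\underline\eta^m$ is therefore $MF_m^{-1}+F_m^{-1}Z^{-1}F_m^{-1}$. Hence

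$$\mathcal B_{\rm CMV}=\frac{\big\langle\mathrm{tr}\big[\underline C_m\big(MF_m^{-1}+F_m^{-1}Z^{-1}F_m^{-1}\big)\big]\big\rangle}{2\langle\sigma_m^2\rangle}.\tag{13}$$

### 3.4 Constant Separating Vector

Here $A^m=U(h)L(g^m)$. Thus $w=[1;h]$ and $a^m=[1-h^Hg^m;\,g^m]$, as in [1]. We have chosen the constant basis $Q=[-h^H;I]$ for the background. Stationarity of $z^m$ then means that the interference $Qz^m$ on the sensors is stationary.

Differentiation gives

$$\eta^m=\eta=-\dot h,\qquad\varepsilon^m=\eta^Hg^m,\qquad\Xi^m=-g^m\eta^H,$$

and $\zeta^1,\dots,\zeta^M$ are free. Define

$$\underline\eta^HD_{\rm CSV}\underline\eta=\Big\langle\iota_{s^m}\big(\eta^Hg^m_{\mathcal S}\big)+\iota_{z^m}\big(g^m_{\mathcal Z}\eta^H\big)\Big\rangle.$$

Minimizing (10) over the $\zeta^m$ leaves the form $\mathcal I(\eta)=\underline\eta^H(\langle S_m\rangle+D_{\rm CSV})\underline\eta$. Hence

$$\mathcal B_{\rm CSV}=\frac{\mathrm{tr}\big[\langle\underline C_m\rangle\big(\langle S_m\rangle+D_{\rm CSV}\big)^{-1}\big]}{2\langle\sigma_m^2\rangle}.\tag{14}$$

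## 4 Discussion

For CSV, we measure the motion by the centred and whitened vectors

$$b^m=\langle\sigma_m^2\rangle^{1/2}\,\langle C_m\rangle^{-1/2}\big(g^m-\langle g^m\rangle\big).$$

View them as points of $\mathbb R^{2n}$, and let $\lambda_1\ge\dots\ge\lambda_{2n}$ be the eigenvalues of their covariance matrix. Put

$$\tau=\langle\|b^m\|^2\rangle=\sum_j\lambda_j,\qquad\tau_\perp=\tau-\lambda_1.$$

Thus $\tau_\perp$ is the mean squared distance from the best-fitting real line.

We may normalize the signals so that $\langle\sigma_m^2\rangle=1$ and $\langle C_m\rangle=I$. Then $g^m-\langle g^m\rangle$ becomes $b^m$, and $\mathcal B_{\rm CSV}$ is the sum of the reciprocals of the $2n$ eigenvalues of the real form $\mathcal I(\eta)$.

### 4.1 No shared distributions

If both partitions consist of singletons, then $D_{\rm CMV}=D_{\rm CSV}=0$. A circular Gaussian background gives $F_m=\kappa_m\underline C_m$ and $G_m=\sigma_m^2\underline C_m^{-1}$. Then (13) and (14), divided by $N$, are the bounds of [1]. Those bounds are therefore exact at every parameter value when each block has its own unknown distributions.

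For a circular SOI, they are also the worst case. Indeed, $F_m$ then depends on the background only through $C_m$. Moreover, (5) and the Cauchy-Schwarz inequality give $K_m\succeq C_m^{-1}$, and the matrices $D$ are positive semi-definite. So (13) and (14) never exceed the values in [1] for the same covariances.

### 4.2 Finiteness of the bounds

**Theorem 2.** *We have $\mathcal B_{\rm CSV}=\infty$ if and only if some $\eta$ is a twin direction in every block and satisfies the following for all $m,k$.*

*(i) If $m,k$ are in one $\mathcal S$-class, then $\eta^H(g^m-g^k)$ is zero, or it is purely imaginary and $s^m$ is circular.*

*(ii) If $m,k$ are in one $\mathcal Z$-class, then $g^m-g^k$ is zero, or it is a real multiple of $iC_m\eta$ and $s^m$ is circular.*

*We have $\mathcal B_{\rm CMV}=\infty$ if and only if there is a $\zeta$ such that $C_m^{-1}\zeta$ is a twin direction in every block, and (i), (ii) hold with $\zeta,h^m,C_m^{-1}$ in place of $\eta,g^m,C_m$.*

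*Proof.* The matrix $J$ is singular exactly when all terms of (10) vanish for some $\delta\ne0$. Lemma 2 handles the terms $\mathcal Q_m$. The zero set of each $\iota$ is a real subspace. So the other terms vanish exactly when $\iota$ vanishes on all differences within each class.

By Lemma 1(c), $\iota_s(\varepsilon)=0$ means that multiplication by $e^{t\varepsilon}$ preserves the distribution of $s$. This gives (i).

Next, let $\gamma=g^m-g^k\neq0$ and suppose that $\iota_z(\gamma\eta^H)=0$. Preservation of the covariance gives $\gamma(C\eta)^H+(C\eta)\gamma^H=0$, so $\gamma\in i\mathbb R\,C\eta$. For such a $\gamma$, the flow rotates the phase of $\eta^Hz$ and fixes the residual $z'$. Since $\eta$ is a twin direction, this preserves the distribution exactly when $s$ is circular. This gives (ii).

For CMV, apply the same argument to $\zeta(h^m-h^k)^H$. ∎

Two consequences follow for CSV.

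- With a stationary background, the bound is finite for all regular distributions if and only if the $g^m$ do not lie on a real line. Three blocks can suffice, whatever $d$ is.
- With only the SOI stationary, it is finite for all regular distributions if and only if the $g^m$ do not lie in a real affine hyperplane. This requires $M\ge2d-1$.

Sufficiency follows from (ii) and (i), respectively. For necessity, take all signals standard circular Gaussian, so that every $\eta\neq0$ is a twin direction. The same statements hold for CMV with $h^m$ in place of $g^m$.

### 4.3 An i.i.d. SOI

Let the SOI be stationary and circular. Let the background be circular Gaussian, with $\mathcal Z$ consisting of singletons. Then $\psi_s^*s$ is real, and $\iota_s(\varepsilon)=4\nu(\mathrm{Re}\,\varepsilon)^2$ with $\nu=\mathrm{var}(\psi_s^*s)$. Lemma 1(c) shows that $\nu>0$. After normalization,

$$\mathcal I(\eta)=2(\bar\kappa-1)\|\eta\|^2+4\nu\big\langle(\eta\cdot b^m)^2\big\rangle ,$$

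so

$$\mathcal B_{\rm CSV}=\sum_{j=1}^{2n}\frac1{2(\bar\kappa-1)+4\nu\lambda_j}.\tag{15}$$

Without motion, this is the constant in (3). For $\bar\kappa>1$, it is strictly smaller as soon as the SOI moves. It tends to zero as $\lambda_{2n}\to\infty$. If $\lambda_{2n}>0$, it is finite even for a circular Gaussian SOI.

The CSV likelihood of [1], with known densities and an i.i.d. SOI, is a submodel of the present one. Its background differs only by a change of basis in each block. By (6) and (10), its FIM is at least $NJ$. So (3) is not a lower bound in that model when the SOI moves, and the estimator of Theorem 1 beats it.

For CMV with $\sigma^2=1$ and $C_m=I$, the same calculation gives

$$\mathcal B_{\rm CMV}=\frac{nM}{\bar\kappa}+\sum_{j=1}^{2n}\frac1{2\bar\kappa(\bar\kappa-1)+4\nu\bar\kappa^2\lambda'_j},$$

where $\lambda'_j$ are the eigenvalues of the real covariance matrix of the $h^m$.

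### 4.4 A stationary background

Consider CSV with a stationary circular Gaussian background. The SOI is arbitrary, and $\mathcal S$ consists of singletons. For $C=I$, we have $\iota_z(\Xi)=\mathrm{tr}\big[(\Xi+\Xi^H)^2\big]$. With $\rho=\langle\sigma_m^2\rangle\langle(\bar\kappa_m-1)/\sigma_m^2\rangle$, this gives

$$\mathcal I(\eta)=2(\rho+\tau)\|\eta\|^2+2\,\mathrm{Re}\big\langle(\eta^Hb^m)^2\big\rangle.\tag{16}$$

Let $\pi_1,\dots,\pi_n$ be the singular values of $\langle b^m(b^m)^T\rangle$. By the Takagi factorization, the eigenvalues of (16) are $2(\rho+\tau\pm\pi_j)$. Hence

$$\mathcal B_{\rm CSV}=\sum_{j=1}^n\frac{\rho+\tau}{(\rho+\tau)^2-\pi_j^2}.\tag{17}$$

When all $\pi_j$ vanish, the motion $\tau$ simply adds to the non-Gaussianity $\rho$.

Now let the stationary background have any regular distribution, and suppose that three of the $a^m$ are linearly independent. Then every compact set with $\theta$ in its interior is admissible, so no initial guess near the solution is needed.

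To see this, write the covariance of $x^m$ as $\sigma_m^2a^m(a^m)^H+C_y$, where $C_y=QCQ^H$. A second solution, marked by primes, gives

$$C_y'-C_y=\sigma_m^2a^m(a^m)^H-\sigma_m'^2a'^m(a'^m)^H\quad\text{for all }m.$$

If this matrix were non-zero, its range would have dimension at most two and would contain every $a^m$. This is impossible, so $C_y'=C_y$. The null space of $C_y$ determines $w$, and then $w^Ha^m=1$ determines each $a^m$.

### 4.5 The worst case over all distributions

The bound (3) grows without limit as the SOI approaches a circular Gaussian. Motion against a stationary background removes this singularity uniformly.

**Theorem 3.** *Consider CSV with a stationary background and $\tau_\perp>0$. For all regular distributions and every partition $\mathcal S$,*

$$\mathcal B_{\rm CSV}\le\max\Big(9,\frac{16}{\tau_\perp}\Big)+(2n-1)\max\Big(9,\frac{400}{\tau}\Big).\tag{18}$$

*If all signals are circular Gaussian and $\mathcal S$ consists of singletons, then*

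$$\mathcal B_{\rm CSV}\ge\max\Big(\frac n\tau,\frac1{4\tau_\perp}\Big).\tag{19}$$

The proof is in Appendix D.

For $\tau\le1$ and singleton $\mathcal S$, the supremum of $\mathcal B_{\rm CSV}$ over all distributions with the given variances and covariance is therefore within absolute constant factors of

$$\frac{d-1}{\tau}+\frac1{\tau_\perp}.$$

We have not optimized the constants.

## 5 Numerical Example

The values in this section are evaluations of the formulas, not simulations.

Take CSV with $d=5$, a circular Gaussian background, and an i.i.d. SOI with density proportional to $\exp(-|s|^{2\alpha})$. Then $\bar\kappa=\alpha^2\Gamma(2/\alpha)/\Gamma(1/\alpha)^2$ [15]. Also $\nu=\alpha$, since $\psi_s^*s=\alpha|s|^{2\alpha}$ and $|s|^{2\alpha}$ has a gamma distribution with shape $1/\alpha$.

Let $M=16$, and let $b^m$ run through the coordinate vectors multiplied by $\pm\sqrt\tau$ and $\pm i\sqrt\tau$. Then $\lambda_j=\tau/8$ and $\pi_j=0$. The table lists $\mathcal B_{\rm CSV}$ according to which signals are known to be stationary.

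| SOI | $\tau$ | Neither, as in (3) | SOI | Background | Both |
|---|---|---|---|---|---|
| $\alpha=2$ | 1 | 14.64 | 5.17 | 3.14 | 2.26 |
| $\alpha=2$ | 4 | 14.64 | 1.76 | 0.94 | 0.64 |
| Gaussian | 1 | $\infty$ | 16 | 4 | 3.2 |
| Gaussian | 4 | $\infty$ | 4 | 1 | 0.8 |

The case $\alpha=2$ is the distribution used in the piecewise experiments of [1]. At $\tau=4$, the optimum lies 9.2 dB below (3) if the SOI is known to be stationary, and 11.9 dB below it if the background is.

## 6 Conclusions

The optimum ISR for determined and piecewise determined mixtures has a closed form for all regular sources, and it is attainable without knowing their densities. The earlier formulas are its values for circular backgrounds, Gaussian in the piecewise case, when there is no motion or no shared distribution. Motion combined with stationarity is a further source of information. Against a stationary background, it gives a guarantee that holds uniformly over all source distributions.

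The results are asymptotic in the block length, and the gain from motion requires the assumed stationarity to hold. The estimator below establishes attainability. A fast algorithm with the same accuracy remains to be designed.

## Appendix A: Proof of Lemma 1

Let $q=\sqrt p$. Let $T_t$ be the unitary operator on $L^2$ induced by the flow of $V$, so that $T_tq$ is the square root of the density of $u_t$. Put $\mathcal D\phi=-\nabla\phi\cdot V-(\mathrm{Re}\,\mathrm{tr}X)\phi$. For smooth $\phi$ with compact support,

$$T_t\phi-\phi=\int_0^tT_{t'}\mathcal D\phi\,dt'.\tag{20}$$

Cutting off and mollifying $q$ gives such functions $\phi_j$ with $\phi_j\to q$ and $(1+\|u\|)\nabla\phi_j\to(1+\|u\|)\nabla q$ in $L^2$. Hence (20) holds for $q$, and $\mathcal Dq=\frac12\ell_u[V]\,q$. This proves (c).

The function $\mathcal Dq$ is linear in $(X,c)$. As $(X,c)\to0$, the operators $T_t$ tend strongly to the identity, uniformly for $t\in[0,1]$. Thus $T_1q=q+\mathcal Dq+o(\|X\|+\|c\|)$. The coefficients of the time-one map agree with $(I+X,c)$ to first order, which proves (a).

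For (b), write

$$\frac{\mathrm Ef(u_t)-\mathrm Ef(u)}t=\int\frac{T_tq-q}{t}\,f\,(T_tq+q).$$

The first factor converges in $L^2$ to $\mathcal Dq$. The function $f\,(T_tq+q)$ is bounded in $L^2$ and converges to $2fq$ in $L^2$ on bounded sets, so it converges weakly. ∎

## Appendix B: Proof of Theorem 1(a)

Consider the submodel

$$x^m=A^m(\theta+\delta)\,\mathrm{diag}\big(1-\bar\varepsilon^m,\ I-\bar\Xi^m\big)\,v^m,$$

where the bars denote the class averages belonging to $\delta$. By Lemma 1, it is differentiable in quadratic mean at $\delta=0$, with score (9) and information $MJ$. If $\sqrt N\delta$ is bounded, its distributions belong to $\mathcal N_N(c)$ for some $c$.

We first reduce the ISR to a quadratic loss. Given $\widehat w^m$, write $(\widehat w^m)^HA^m(\theta)=q_1[1,\,-(\widehat\eta^m)^H]$. If $q_1=0$, let $\widehat\eta^m$ be a fixed unit vector. For $\delta=O(N^{-1/2})$ and $q_1\neq0$,

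$$(\widehat w^m)^HA^m(\theta+\delta)=q_1[1,\,-(\widehat\eta^m)^H]\big(I+\Delta^m+o(N^{-1/2})\big).$$

If $\widehat\eta^m=O(N^{-1/2})$, the background coefficient after rescaling to unit gain is $\eta^m-\widehat\eta^m+o(N^{-1/2})$. Conversely, $N\cdot\mathtt{ISR}\le c_0$ forces $q_1\ne0$ and $\widehat\eta^m=O(N^{-1/2})$. Uniformly in the estimates, $\min(N\cdot\mathtt{ISR},c_0)$ therefore differs by $o(1)$ from

$$\min\left(\frac{N\big\langle(\widehat\eta^m-\eta^m)^HC_m(\widehat\eta^m-\eta^m)\big\rangle}{\langle\sigma_m^2\rangle},\ c_0\right).\tag{21}$$

Suppose that $J$ is non-singular. We use the local asymptotic minimax theorem [18, Theorem 8.11]. It concerns an i.i.d. model that is differentiable in quadratic mean with non-singular information, a differentiable functional, and a bowl-shaped loss. It states that the local minimax risk of any estimator sequence is at least the expected loss under the centred normal distribution with the Cramér-Rao covariance.

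Applied to (21), it bounds the left side of (12) from below by $\mathrm E\min(\xi^TH\xi,c_0)$, where $\xi\sim\mathcal N(0,J^{-1})$. Letting $c_0\to\infty$ gives $\mathcal B$.

Suppose instead that $J\delta=0$ for some $\delta\neq0$. Then $\delta^TH\delta>0$. Otherwise all $\eta^m$ would vanish, and $G_m\succ0$ would make all $\zeta^m$ vanish too.

The score in the direction $\delta$ is zero. So the total variation distance between the data distributions at $0$ and at $t\delta/\sqrt N$ tends to zero. For any estimate, the losses (21) at these two points add up to at least $\min(t^2\delta^TH\delta/4,\,c_0)$. The left side of (12) is at least half of this number. Since $t$ and $c_0$ are arbitrary, it is infinite. ∎

## Appendix C: Proof of Theorem 1(b)

We use the one-step theorem ([19]; [18, Theorem 25.57]). Let an i.i.d. semiparametric model be differentiable in quadratic mean in $\theta$, with density $p_\theta$ and efficient score $\tilde\ell_\theta$ of non-singular covariance $\tilde I$. Assume the following for sample size $N_b$.

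1. A $\sqrt{N_b}$-consistent estimator of $\theta$ exists.
2. The map $\theta\mapsto\tilde\ell_\theta\sqrt{p_\theta}$ is continuous in $L^2$.
3. There are estimates $\widehat\ell_{\theta'}$ such that, along every deterministic sequence $\theta'=\theta+O(N_b^{-1/2})$, both $\sqrt{N_b}\int\widehat\ell_{\theta'}p_{\theta'}$ and $\int\|\widehat\ell_{\theta'}-\tilde\ell_{\theta'}\|^2p_{\theta'}$ tend to zero in probability.

Then one scoring step from the discretized initial estimator, with sample splitting, satisfies

$$\sqrt{N_b}(\widehat\theta-\theta)=\tilde I^{-1}N_b^{-1/2}\sum_{j=1}^{N_b}\tilde\ell_\theta(x_j)+o_P(1).\tag{22}$$

We apply this to the stacked observations $x_j$, for which $\tilde I=MJ$.

**Condition 1.** Let $\varphi^m(t_1,t_2)$ be the characteristic function of $A^m(\theta')^{-1}x^m$, with $t_1$ corresponding to the SOI. Let $\Phi(\theta')$ collect the functions

- $\varphi^m(t_1,t_2)-\varphi^m(t_1,0)\varphi^m(0,t_2)$ for every $m$;
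- $\varphi^m(t_1,0)-\varphi^k(t_1,0)$ for $m,k$ in one $\mathcal S$-class;
- $\varphi^m(0,t_2)-\varphi^k(0,t_2)$ for $m,k$ in one $\mathcal Z$-class.

We regard them as elements of $L^2$ with a standard Gaussian weight in $t$. The zeros of $\Phi$ are exactly the parameters at which the de-mixed signals satisfy the model assumptions.

Let $\widehat\Phi$ be the empirical version, and let $\tilde\theta$ minimize $\|\widehat\Phi\|$ over $\mathcal K$. Empirical characteristic functions have variance at most $1/N_b$, so $\|\widehat\Phi(\theta)\|=O_P(N^{-1/2})$.

On compact sets, the $\theta'$-derivatives of the exponentials are continuous and bounded by a constant times $\|t\|\|x^m\|$. Hence $\Phi$ is continuously differentiable. The uniform law of large numbers for each $t$, followed by dominated convergence, shows that $\widehat\Phi$ and $D\widehat\Phi$ converge in probability to $\Phi$ and $D\Phi$, uniformly on compact sets.

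The derivative $D\Phi(\theta)$ is injective. Indeed, by Lemma 1(b) and (6), the derivative of the first function in the direction $\delta$ is $-\mathrm E[e^{i\,t\cdot v^m}\ell_m^\times]$. The derivatives of the other two are

$$-\mathrm E\big[e^{i\,t_1\cdot s^m}\ell_{s^m}[\varepsilon^m-\varepsilon^k]\big]\quad\text{and}\quad-\mathrm E\big[e^{i\,t_2\cdot z^m}\ell_{z^m}[\Xi^m-\Xi^k]\big].$$

If all of these vanish, uniqueness of the Fourier transform makes every term of (10) zero. Then $\delta=0$.

It follows that $\theta$ is an isolated zero of $\Phi$, so small balls are admissible. It also follows that there are $c_1>0$ and a fixed ball around $\theta$ on which, with probability tending to one,

$$\|\widehat\Phi(\theta')-\widehat\Phi(\theta)\|\ge c_1\|\theta'-\theta\|.$$

On the rest of $\mathcal K$, the norm $\|\Phi\|$ is bounded away from zero. So $\tilde\theta$ lies in the ball with probability tending to one, and then $\|\tilde\theta-\theta\|\le2\|\widehat\Phi(\theta)\|/c_1$.

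**Condition 2.** By (9), each coordinate of $\tilde\ell_\theta\sqrt{p_\theta}$ is obtained in two steps. One forms a linear combination of fixed $L^2$ functions of the sources, with coefficients continuous in $\theta$. One then applies the unitary change of variables given by the $A^m(\theta)$. That change of variables is strongly continuous in $\theta$.

**Condition 3.** Let $u$ be the SOI or the background of one class, and let $V$ run through a real basis of the affine vector fields. Fix a sequence $f_1,f_2,\dots$ of real, smooth, compactly supported functions that is uniformly dense among the continuous functions vanishing at infinity. It is dense in $L^2(p)$ for every density $p$. By Lemma 1(b),

$$\mathrm E\big[f_j^2-2\nabla f_j\cdot V\big]=\mathrm E\big(f_j-\ell_u[V]\big)^2-\mathrm E\,\ell_u[V]^2.$$

De-mix the data with $\theta'$. Estimate $\ell_u[V]$ by the $f_j$, $j\le j_N$, that minimizes the sample version of the left side. Choose $j_N\to\infty$ so slowly that

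$$\sum_{j\le j_N}\sup\big|f_j^2-2\nabla f_j\cdot V\big|^2=o(N).$$

This choice does not depend on the densities. Under $p_{\theta'}$, the de-mixed data are exact source samples, and Chebyshev's inequality makes all $j_N$ sample means uniformly consistent. The estimate therefore converges in probability to $\ell_u[V]$ in $L^2(p)$. By contiguity, this also holds under $p_\theta$.

Extend the estimates linearly in $V$ and substitute them in (9), using the same estimates throughout a class. For the cross term, note that $\ell^\times$ is the sum of $\ell_s$ at the constant field $\eta^Hz$ and $\ell_z$ at the constant field $\zeta s$. Independence and finite second moments then give the required $L^2$ convergence.

The mean of $\widehat\ell_{\theta'}$ under $p_{\theta'}$ is exactly zero. The cross terms have zero mean because $s^m$ and $z^m$ are independent and centred. The means of the other terms cancel, because $\varepsilon^m_{\mathcal S}$ and $\Xi^m_{\mathcal Z}$ add up to zero in each class.

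**Conclusion.** Thus (22) holds. Take any sequence in $\mathcal N_N(c)$ whose parameter offsets, multiplied by $\sqrt N$, converge. Let $\theta_N$ be its mixing parameter. The score of this perturbation is (9) plus terms orthogonal to (9). Le Cam's third lemma [18, Chapter 6] therefore gives $\sqrt N(\widehat\theta-\theta_N)\to\xi\sim\mathcal N(0,J^{-1})$ in distribution.

Let $(\widehat w^m)^H$ be the first row of $A^m(\widehat\theta)^{-1}$. Then $N\cdot\mathtt{ISR}\to\xi^TH\xi$ in distribution. By compactness of the set of rescaled offsets, the supremum in (12) converges to $\mathrm E\min(\xi^TH\xi,c)$. This tends to $\mathcal B$ as $c\to\infty$. ∎

## Appendix D: Proof of Theorem 3

Normalize so that $C=I$ and $\langle\sigma_m^2\rangle=1$. Dropping the non-negative terms $\iota_{s^m}$ gives

$$\mathcal I(\eta)\ge\big\langle\min_\zeta\mathcal Q_m(\eta,\zeta)\big\rangle+Y^2,\qquad Y^2=\big\langle\iota_z(b^m\eta^H)\big\rangle.$$

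Fix a unit vector $\eta$, and put $u=\eta^Hz$ and $\mu=\mathrm E|u|$. Note that $\mathrm E|u|^2=1$. We show that the first term is large when $\mu$ is small, and that the second is large otherwise.

**Case $\mu\le1/4$.** Let $\chi(u)=u/\max(1,|u|)$, viewed as a map of $\mathbb R^2$, and let $\Lambda=\mathrm E[D\chi(u)]$. The Jacobian $D\chi$ is symmetric, lies between $0$ and $I$, and equals $I$ inside the unit disc. Markov's inequality gives $(1-\mu)I\preceq\Lambda\preceq I$.

Take the test function $f=s^m\cdot(\chi(u)-\Lambda u)$. We apply Lemma 1(b) to each part of $\ell^\times_m$, conditioning on the other signal. The part containing $\zeta$ contributes

$$\mathrm E\big[s^m\cdot(\mathrm E[D\chi(u)]-\Lambda)(\eta^H\zeta s^m)\big]=0.$$

The part containing $\eta$ contributes

$$\mathrm E[u\cdot\chi(u)]-\mathrm E[u\cdot\Lambda u]\le\mu-(1-\mu)\le-\tfrac12 .$$

Since $|\chi(u)|^2\le|u|$, we also have $\mathrm Ef^2\le\sigma_m^2(\sqrt\mu+1)^2\le\frac94\sigma_m^2$. The Cauchy-Schwarz inequality gives $\mathcal Q_m(\eta,\zeta)\ge1/(9\sigma_m^2)$ for every $\zeta$. By Jensen's inequality, $\mathcal I(\eta)\ge1/9$.

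**Case $\mu>1/4$.** Take the vector test function $f(z)=z\,u^*/|u|$, and put $y=\mathrm Ef(z)$. Then $\eta^Hy=\mu$. For each unit vector $c$, we have $\mathrm E|c^Hf|^2=1$, so $\|y\|\le1$.

The flow of $b\eta^H$ multiplies $u$ by $e^{t\eta^Hb}$. Therefore

$$\mathrm Ef(z_t)=e^{-it\,\mathrm{Im}(\eta^Hb)}\,e^{tb\eta^H}y .$$

Its derivative at $t=0$ is $\mu b-i\,\mathrm{Im}(\eta^Hb)\,y$. Apply Lemma 1(b) and the Cauchy-Schwarz inequality to $c\cdot f$, and maximize over $c$. This yields

$$\iota_z(b\eta^H)\ge\big\|\mu b-i\,\mathrm{Im}(\eta^Hb)\,y\big\|^2.\tag{23}$$

The right side is at least $\mu^2$ times the squared distance of $b$ from the real line spanned by $iy$. This line does not depend on $b$. Averaging over $b=b^m$ gives

$$Y\ge\sqrt{\tau_\perp}/4.\tag{24}$$

Let the unit vector $e$ span the best-fitting line. Write $b^m=t_me+r^m$ with $t_m$ real and $e\cdot r^m=0$, so that $\langle\|r^m\|^2\rangle=\tau_\perp$. If $\mathrm{Im}(\eta^He)=0$, then $|\mathrm{Im}(\eta^Hb^m)|\le\|r^m\|$. Minkowski's inequality, (23) and (24) then give

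$$Y\ge\sqrt\tau/4-\sqrt{\tau_\perp}\ge\sqrt\tau/4-4Y.$$

Hence $Y\ge\sqrt\tau/20$ for such $\eta$.

**Upper bound.** Combining the two cases, $\mathcal I(\eta)\ge\min(1/9,\,\tau_\perp/16)$ for every unit $\eta$. On the real hyperplane $\mathrm{Im}(\eta^He)=0$, we also have $\mathcal I(\eta)\ge\min(1/9,\,\tau/400)$. By the Courant-Fischer theorem, the smallest eigenvalue of $\mathcal I$ obeys the first bound, and the other $2n-1$ eigenvalues obey the second. Summing their reciprocals gives (18).

**Lower bound.** For circular Gaussian signals, $\rho=0$, and (17) gives $\mathcal B_{\rm CSV}\ge n/\tau$. Next take $\eta=ie$ in (16). We have $\|b^m\|^2=t_m^2+\|r^m\|^2$ and

$$\mathrm{Re}\big[(\eta^Hb^m)^2\big]=\big(\mathrm{Im}(e^Hr^m)\big)^2-t_m^2\le\|r^m\|^2-t_m^2.$$

Thus $\mathcal I(ie)\le4\tau_\perp$, and $\mathcal B_{\rm CSV}\ge1/(4\tau_\perp)$. This proves (19). ∎
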